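# Near-Optimal Patrols for Polygonal Forests with Depth-Dependent Payoffs, and Tight Ratios for Ring Patrols

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the forest protection game of Albers, a patrol budget is spread over a forest so that extractors, whose concave benefit and convex cost depend on how deep they go, choose to turn back early. Johnson, Fang, Tambe and Albers found the optimal symmetric allocation for a circular forest. They also showed that one ring of patrols achieves half the optimal reduction in trespass distance, and stated that this ratio is tight.

We strengthen both results. We allow arbitrary bounded patrol densities, and extractors who may enter and leave anywhere and choose their own routes. We determine exactly the budget needed to enforce each trespass distance, and give a polynomial-time near-optimal algorithm. This holds for discs and convex polygons whatever the extractors pay for detours, and for all polygons, including those with holes, when detours are free. In the same settings, $k$ evenly spaced rings achieve a fraction $\sqrt{k/(k+1)}$ of the optimal reduction in discs, $2k/(2k+1)$ in convex polygons, and $k/(k+1)$ in general polygons. The first two ratios are tight however the rings are spaced, and the third is tight for even spacing. In particular, the true ratio for one ring in a circular forest is $1/\sqrt2$.

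## Categories and Subject Descriptors

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

## Keywords

forest protection, Stackelberg game, approximation ratio, shortest enclosure

## 1. INTRODUCTION

Agencies that guard forests against illegal logging can rarely afford to seal the boundary. They rely on deterrence: an extractor who risks losing his load will go less far into the forest to collect it. Where a limited patrol effort should be placed depends on the shape of the forest, and on the extractors' ability to walk around the patrols. It also matters how much is lost by using a few fixed circuits in place of a continuously varying density.

We study both questions in a Stackelberg game. The leader announces a patrol density, and each extractor responds with a most profitable trip. The leader wants to minimize the depth that these trips reach, and so to enlarge the pristine core beyond that depth.

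**Background.** The model is due to Albers [2]. The closest work to ours is that of Johnson, Fang, Tambe and Albers [7] (see also [6]). For a circular forest and radial trips, they show that a certain *band* of decreasing density is the optimal symmetric allocation, and that the best single *ring* is a 1/2-approximation. They also adapt their algorithms to convex polygons under the restriction to symmetric patrols.

Arnold et al. [3] and Cartee and Vladimirsky [4] treat general shapes, terrain and freely chosen routes, in models richer than ours. They compute the extractors' response to a given patrol numerically and compare candidate patrols, without a guarantee against all allocations. Kamra et al. [8] learn patrol policies for a related game.

Our lower bound for nonconvex forests slices a function into level sets by the coarea formula [5]. This idea is standard for continuous minimum cuts [9] and for least gradient problems with an obstacle [11]. Our algorithm calls the shortest-fence algorithm of Abrahamsen et al. [1].

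**Contributions.** We assume concave benefits and convex costs that depend on depth, and entry anywhere on the boundary. For nonconvex forests, our optimality statements also assume free detours. The patrols we construct remain effective when detours are costly.

First, we show that the budget needed to enforce a trespass distance is an explicit integral of the perimeters of *shortest enclosures* (Theorem 1). For convex forests, this proves the band optimal among all allocations. For forests with holes, symmetric allocations can be arbitrarily bad (Proposition 1), whereas our algorithm is near-optimal for every polygon (Theorem 3).

Second, we find the worst-case fraction of the optimal reduction in trespass distance that $k$ evenly spaced rings achieve (Theorems 2 and 4).

| Forest | One ring | $k$ rings | Tight for |
|---|---|---|---|
| Disc | $1/\sqrt2$ | $\sqrt{k/(k+1)}$ | any spacing |
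| Convex polygon | $2/3$ | $2k/(2k+1)$ | any spacing |
| Any polygon, free detours | $1/2$ | $k/(k+1)$ | even spacing |

For the area of the pristine core of a convex forest, the tight ratio is $k/(k+1)$. The first row improves the 1/2 guarantee of [7] and corrects the remark there that it is tight.

## 2. PROBLEM SETTING

The forest $F$ is a closed disc or a closed polygon with $n$ vertices, possibly with holes. A *convex forest* is a disc or a convex polygon. The *depth* $\delta(z)$ of $z\in F$ is its distance to $\partial F$. We write $\rho=\max\delta$ and $F_t=\{z:\delta(z)>t\}$.

The marginal benefit $b$ and marginal cost $c$ are continuous and nonnegative on $[0,\rho]$. We assume that $b$ is nonincreasing, $c$ is nondecreasing, and $b(0)>c(0)$.

**Notation.** $B(x)=\int_0^xb$ and $C(x)=\int_0^xc$ are the cumulative benefit and cost, and $U=B-C$. The smallest maximizer of the concave function $U$ is $d_n$, the trespass distance with no patrols. Thus $U'>0$ on $[0,d_n)$.

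An *allocation* is a bounded Borel function $\phi\ge0$ on $F$. Its cost is $\int_F\phi$, and the leader's budget is $E>0$.

A *trip* consists of a point $z\in F$ and a rectifiable return route $\gamma$ in $F$ from $z$ to any point of $\partial F$. As in [3, 4], the extractor may also enter anywhere. A *direct exit* is a segment from $z$ to a nearest boundary point. The payoff of a trip of depth $x=\delta(z)$ is
$$\Big(1-\min\Big\{1,\int_\gamma\phi\,ds\Big\}\Big)B(x)-C(x)-D(\gamma).$$
Here the *detour charge* $D(\gamma)\in[0,\infty]$ is zero on direct exits and otherwise arbitrary. Detours are *free* if $D\equiv0$. Taking $F$ to be a disc and $D=\infty$ off direct exits gives the radial trips of [7].

DEFINITION 1. *An allocation* holds the extractors to $d$ *if some trip of depth at most $d$ pays at least as much as every other trip.*

As in [7], ties are thus broken in the leader's favor, and the *pristine core* for trespass distance $d$ is the erosion $F_d$. The *reduction in trespass distance* is $d_n-d$, the *pristine radius* is $\rho-d$, and the *area gain* is $A(d)=|F_d|-|F_{d_n}|$. An approximation ratio for the reduction or the gain implies the same ratio for the radius or the area, since these differ from them by nonnegative constants.

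### 2.1 Required detection probability

Fix $d\in(0,d_n]$. For $x\ge d$ define
$$g_d(x)=\frac{U(x)-U(d)}{B(x)},\qquad G_d(x)=\max_{d\le y\le x}g_d(y),$$
and put $G_d(x)=0$ for $x<d$. The function $g_d$ is the cumulative capture probability of the band in [7]. Note that $g_d<1$.

Suppose that $\phi$ holds the extractors to $d$. Trips of depth at most $d$ pay at most $U(d)$, and therefore so do all trips. Hence a route with no detour charge from a depth $y\ge d$ has $\int\phi\,ds\ge g_d(y)$. A route from depth $x$ contains a final piece starting at each smaller depth. Consequently
$$\int_\gamma\phi\,ds\ \ge\ G_d(\delta(z))\tag{1}$$
for every direct exit, and for every route if detours are free.

Conversely, if (1) holds for every route, then no trip pays more than $U(d)$. If in addition some direct exit from depth $d$ has $\int\phi\,ds=0$, then $\phi$ holds the extractors to $d$, whatever $D$ is.

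## 3. PATROL ALLOCATIONS

For a polygon $F$, an *enclosure* at depth $t$ is a finite union $S$ of closed triangles with $F_t\subseteq S\subseteq F$. Let $H(t)$ be the least perimeter of an enclosure, and let $S_t$ be the shortest enclosure supplied by Lemma 2 below. For a disc, let $S_t=\overline{F_t}$ and $H(t)=2\pi(\rho-t)$. In both cases $H$ is nonincreasing. We consider three kinds of patrol.

- **Symmetric:** $\phi$ is a function of depth alone.
- **Band:** the symmetric allocation $\phi(z)=G_d'(\delta(z))$ on $F_d$, with $\phi=0$ elsewhere.
- **$k$-ring:** weights $w_i$ are placed on the boundaries of $k$ enclosures $S_{t_i}$, at cost $\sum_i w_iH(t_i)$. Ring $i$ adds $w_i$ to the capture probability of a route that meets the interior of $S_{t_i}$.

A ring idealizes a strip of negligible width. Lemma 3 converts the ring patrols we construct into bounded densities.

We begin by showing that symmetry cannot be assumed in general.

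PROPOSITION 1. *On polygons with holes, the best symmetric allocation has approximation ratio 0 for the reduction in trespass distance.*

PROOF. For $N\ge5$, remove from $[0,N]^2$ a square of side $1/(4N)$ centered at each interior lattice point. Let $b=1$ and $c(x)=4x$, so that $d_n=1/4$ and $U(1/4-r)=1/8-2r^2$. Take a small $s>0$ and $E=80Ns^2$.

The forest is itself an enclosure, so $H<5N$. For $d=1/4-s\ge1/8$ we have $G_d\le16s^2$. One ring therefore achieves reduction $s$ within budget (Lemma 3 below).

Now consider a symmetric allocation, and let $\Phi(x)$ be its integral along a direct exit from depth $x$. The curve $\{\delta=t\}$ has length at least $2N$ for $t\le1/4$, and at least $N^2/2$ for $t\in[1/8,1/4]$. Hence $\Phi(1/4)\le40s^2$ and $\Phi(1/4)-\Phi(1/8)\le160s^2/N$.

Direct exits are best routes against a symmetric allocation. If depth $1/4-r$ is optimal and $r\ge0$, comparison with depth $1/4$ gives
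$$2r^2\le\tfrac14\Phi(\tfrac14)-(\tfrac14-r)\Phi(\tfrac14-r).$$
This first gives $r\le\sqrt5\,s\le1/8$, and then $2r^2\le40s^2/N+40s^2r$. So $r/s\to0$ as $s\to0$ and $N\to\infty$. $\square$

LEMMA 1. *For $0<d<d_n$ there is $e(d)\in(d,d_n]$, nondecreasing in $d$, such that $g_d$ is strictly increasing on $[d,e(d)]$ and $G_d(x)=g_d(\min\{x,e(d)\})$ for $x\ge d$. The function $G_d$ is Lipschitz, and it is concave on $[d,\rho]$.*

PROOF. We have $g_d'=\psi_d/B$, where $\psi_d=(1-g_d)b-c$, and $\psi_d(d)=U'(d)>0$. Let $e=e(d)$ be the first zero of $\psi_d$ in $[d,d_n]$, or $d_n$ if there is none. On $[d,e]$ the function $g_d$ increases, so $\psi_d$ and $\psi_d/B$ are nonnegative and nonincreasing.

If $\psi_d(e)>0$, then $U'(d_n)>0$, and so $e=d_n=\rho$. Otherwise the concave function $(1-g_d(e))B-C-U(d)$ has value and derivative zero at $e$. It is then nonpositive everywhere, which says that $g_d\le g_d(e)$. This proves the claims about $G_d$.

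Finally, if $d<d'$, then $\psi_{d'}\ge\psi_d>0$ on $[d',e(d))$, so $e(d')\ge e(d)$. $\square$

We use the following result [1, Lemma 3 and Theorem 4]. Suppose we are given interior-disjoint red and green polygons with $m$ corners in total. Among coverings of the plane by two closed, interior-disjoint territories, one containing each color, one with shortest boundary is polygonal and can be found in time $O(m^4\log^3m)$. The algorithm computes a minimum cut in an arrangement of segments. All our running times are in the real-number model of computation.

LEMMA 2. *Let $F$ be a polygon and $0<t<\rho$. There is a shortest enclosure $S_t$ contained in the convex hull of $\overline{F_t}$, and it can be computed in time $O(n^4\log^3n)$.*

PROOF. The Voronoi diagram of the edges and vertices of $F$ has size $O(n)$ and can be built in time $O(n\log n)$ [10]. It divides $\partial F_t$ into $O(n)$ segments and circular arcs. Each arc is centered at a reflex vertex and subtends an angle less than $\pi$. Its sector is swept out by direct exits, so the sectors lie in $F\setminus F_t$ and have disjoint interiors. Call the region between an arc and its chord a *cap*. The union $Q$ of $\overline{F_t}$ and all the caps is a polygonal subset of $F$ with $O(n)$ corners.

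We claim that adding a cap $K$ to an enclosure $S$ does not increase its perimeter. Since $F_t$ lies just beyond the arc, all points of $K$ off the chord are interior to $S\cup K$. So $S\cup K$ is polygonal, and its new boundary consists of chord points outside $S$. From each such point, the perpendicular to the chord reaches the arc, which lies in $S$. It therefore meets $\partial S$ at a point of $K$ off the chord, and that point ceases to be a boundary point. Orthogonal projection does not increase length, so at least as much boundary is removed as is added.

We may thus restrict attention to enclosures containing $Q$. Color $Q$ red, color green the part of a large surrounding box that lies outside $F$, triangulate both, and apply [1]. The red territory is a shortest enclosure.

Finally, intersect it with the half-planes defining the convex hull of $Q$, which is also the hull of $\overline{F_t}$, and discard any pieces of zero area. By the same projection argument, no cut increases the perimeter. $\square$

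For a convex forest it follows that $S_t=\overline{F_t}$, so $H(t)$ is the perimeter of $F_t$ and $A(d)=\int_d^{d_n}H$. Moreover, $H$ is then **concave** on $[0,\rho)$. Indeed, $\delta$ is concave, so $(1-\lambda)F_s+\lambda F_t\subseteq F_{(1-\lambda)s+\lambda t}$, and perimeter is monotone and Minkowski-linear on planar convex sets.

The *evenly spaced* $k$-ring patrol for $d\in(0,d_n)$ has depths, weights and cost
$$t_i=d+\frac ik(d_n-d),\qquad w_i=G_d(t_{i+1})-G_d(t_i),\qquad R_k(d)=\sum_{i=0}^{k-1}w_iH(t_i).$$
We set $R_k(d_n)=0$.

LEMMA 3. *For every forest and every detour charge, there are allocations that hold the extractors to $d$ at cost arbitrarily close to $R_k(d)$.*

PROOF. Let $f_i(z)$ be the distance from $z$ to the complement of $S_{t_i}$. Put density $w_i/\eta$ on the strip $\{0<f_i<\eta\}$, adding densities where strips overlap. The cost tends to $R_k(d)$ as $\eta\to0$. Take $\eta$ small enough that each nonzero $w_i/\eta$ exceeds the Lipschitz constant of $G_d$.

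Consider a route from depth $x>t_i$. The 1-Lipschitz function $f_i$ is at least $x-t_i$ at its start and is zero at its end. So strip $i$ contributes at least
$$\frac{w_i}{\eta}\min\{\eta,x-t_i\}\ \ge\ G_d(\min\{x,t_{i+1}\})-G_d(t_i).$$
Summing over all $i$ with $t_i<x$ gives (1).

It remains to find an unpatrolled direct exit from depth $d$. Let $z$ be a lowest point of $\overline{F_d}$, so that $\delta(z)=d$. Some nearest boundary point $q$ is no higher than $z$, since otherwise moving $z$ slightly downward would increase its depth. By Lemma 2 (or directly, for a disc), the interiors of all the $S_{t_i}$ lie strictly higher than $z$. The segment $zq$ therefore misses every strip. $\square$

THEOREM 1. *Suppose that $F$ is convex, or that $F$ is any polygon and detours are free. For $0<d\le d_n$, the infimum of the costs of all allocations that hold the extractors to $d$ is*
$$E^*(d)=\int_d^{d_n}H(t)\,G_d'(t)\,dt.$$
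*If $F$ is convex, the band attains this infimum.*

PROOF. Assume $d<d_n$, the other case being trivial, and write $G=G_d$.

*Upper bound.* Since $H$ is nonincreasing, $0\le R_k(d)-E^*(d)\le H(d)\max_iw_i$. Hence $R_k(d)\to E^*(d)$ as $k\to\infty$, and Lemma 3 applies.

The band satisfies (1) on every route because $\delta$ is 1-Lipschitz, and it leaves direct exits from depth $d$ unpatrolled. In a convex forest its cost is $E^*(d)$, by the coarea formula.

For the lower bounds, let $\phi$ hold the extractors to $d$.

*Discs.* Let $\phi_\alpha(t)$ be the density at depth $t$ on the radius at angle $\alpha$. By (1),
$$\int_0^\rho(\rho-t)\phi_\alpha(t)\,dt=\int_0^\rho\!\!\int_0^x\phi_\alpha(t)\,dt\,dx\ \ge\ \int_0^\rho G=\frac{E^*(d)}{2\pi}.\tag{2}$$
Now integrate over $\alpha$.

*Convex polygons.* For a non-vertex point $q\in\partial F$, let $\ell(q)$ be the length of the longest direct exit ending at $q$. These segments are perpendicular to their edges and partition $F$ up to a null set. For almost every $t$, the set $\{q:\ell(q)>t\}$ has length $H(t)$. By (1) and Fubini's theorem,
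$$\int_F\phi\ \ge\ \int_{\partial F}G(\ell(q))\,dq=\int H(t)G'(t)\,dt.$$

*Polygons with free detours.* Let $u(z)$ be the infimum of $\int_\gamma\phi\,ds$ over return routes from $z$, and extend $u$ and $\phi$ by zero outside $F$. By (1), $u\ge G\circ\delta$ on $F$. For any two points,
$$|u(z)-u(z')|\le\int_{[z,z']}\phi\,ds,$$
so $u$ is Lipschitz. Differentiating along almost every line in a countable dense set of directions gives $|\nabla u|\le\phi$ almost everywhere.

Fix $\eta>0$. The function $\max\{u-\eta,0\}$ has compact support in the interior of $F$. Mollify it and interpolate on a fine triangulation. This gives a continuous piecewise linear $v\ge0$, supported in $F$, with
$$v\ge u-2\eta\qquad\text{and}\qquad\int|\nabla v|\le\int\phi+\eta.$$

If $\lambda=G(t)-2\eta>0$, then $F_t\subseteq\{v\ge\lambda\}\subseteq F$. Apart from finitely many values of $\lambda$, this superlevel set is an enclosure at depth $t$, so its perimeter is at least $H(t)$. The coarea formula and the substitution $\lambda=G(t)-2\eta$ give
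$$\int\phi+\eta\ \ge\ \int_0^\infty\operatorname{Per}\{v\ge\lambda\}\,d\lambda\ \ge\ \int_{\{t:\,G(t)>2\eta\}}H(t)G'(t)\,dt.$$
Let $\eta\to0$. $\square$

We next measure how quickly the cost falls when the leader concedes some distance.

LEMMA 4. *Let $0<d<d_n$, $0<\theta\le1$ and $Tx=d_n-\theta(d_n-x)$. With $t_i$ and $w_i$ defined from $d$,*
$$R_k(Td)\ \le\ \theta\sum_{i=0}^{k-1}w_iH(Tt_i)\ \le\ \theta R_k(d).$$

PROOF. For $y\in[d,d_n]$ we have $Ty\ge y$. Hence $B(Ty)\ge B(y)$ and
$$0\le U(Ty)-U(Td)=\theta\int_d^yU'(Ts)\,ds\le\theta\,(U(y)-U(d)).$$
It follows that
$$G_{Td}(Tx)\le\theta\,G_d(x)\qquad(d\le x\le d_n).\tag{3}$$
The rings for $Td$ lie at the depths $Tt_i$. Put $h_i=H(Tt_i)$ for $i<k$, and $h_k=0$. Summation by parts gives
$$R_k(Td)=\sum_{i<k}(h_i-h_{i+1})\,G_{Td}(Tt_{i+1}),$$
with nonnegative coefficients. Applying (3) and summing by parts again gives the first inequality. The second holds because $H$ is nonincreasing. $\square$

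Letting $k\to\infty$ gives $E^*(Td)\le\theta E^*(d)$. So $R_k$ and $E^*$ are strictly decreasing on $(0,d_n]$. Define
$$d_o=\inf\{d>0:E^*(d)\le E\},\qquad d^{(k)}=\inf\{d>0:R_k(d)\le E\}.$$
Under the hypotheses of Theorem 1, $d_o$ is the infimum of the trespass distances that allocations within budget can enforce.

LEMMA 5. *In a convex forest, $E^*(d)$ is a convex function of $A(d)$ that vanishes at $A=0$.*

PROOF. Let $\nu$ be the measure on $(0,\rho]$ with $\nu((t,\rho])=H(t)$ for $t<\rho$. Then $E^*(d)=\int G_d\,d\nu$.

Fix $x$. For $0<s<\min\{x,d_n\}$,
$$G_s(x)=\max_{0<y\le x}\frac{U(y)-U(s)}{B(y)},$$
and the maximum is attained at $y=\min\{x,e(s)\}\ge s$. So $G_s(x)$ is locally Lipschitz in $s$, and it tends to zero as $s\to\min\{x,d_n\}$. Wherever it is differentiable in $s$, its derivative equals that of the maximizing term, namely $-U'(s)/B(y)$. Integrating in $s$ and then in $x$ yields
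$$E^*(d)=\int_d^{d_n}m(s)H(s)\,ds,\qquad m(s)=\frac{U'(s)}{H(s)}\int_{(s,\rho]}\frac{d\nu(x)}{B(\min\{x,e(s)\})}.$$

Thus $m(s)$ is $U'(s)$ times a $\nu$-average over $(s,\rho]$. The function being averaged is nonincreasing in $x$, and by Lemma 1 it is nonincreasing in $s$. Raising the lower endpoint of the interval can only lower the average. Hence $m$ is nonincreasing. Since $A(d)=\int_d^{d_n}H$, the slope $dE^*/dA=m(d)$ is nondecreasing in $A$. $\square$

THEOREM 2. *Under the hypotheses of Theorem 1, for every budget and every $k\ge1$ we have $d_n-d^{(k)}\ge\theta\,(d_n-d_o)$, where*

*(a) $\theta=k/(k+1)$ for every forest;*

*(b) $\theta=2k/(2k+1)$ for a convex forest;*

*(c) $\theta=\sqrt{k/(k+1)}$ for a disc.*

*Moreover,*

*(d) in a convex forest, $R_k(d)\le(1+\frac1k)E^*(d)$ for all $d\in(0,d_n]$, and $A(d^{(k)})\ge\frac k{k+1}A(d_o)$.*

PROOF. Fix $d\in(0,d_n)$. For (a)–(c) it suffices to prove $R_k(Td)\le E^*(d)$ and then let $d$ decrease to $d_o$.

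Put $s=d_n-d$. For $v\in(0,1]$ define
$$p(v)=H(d_n-sv),\qquad\omega(v)=s\,G_d'(d_n-sv),$$
and let $p(0)=p(0+)$. Both functions are nonnegative and nondecreasing, the second by Lemma 1. The definition of $E^*$ and Lemma 4 give
$$E^*(d)=\int_0^1p(v)\,\omega(v)\,dv,\qquad R_k(Td)\le\int_0^1\theta\,p\Big(\frac{\theta\lceil kv\rceil}k\Big)\,\omega(v)\,dv.$$

Up to a null set, $\omega$ is a nonnegative mixture of indicators of intervals $(\tau,1]$. It is therefore enough to compare the two integrals when $\omega$ is such an indicator. The first integral is then concave in $\tau$, while the second is affine between consecutive multiples of $1/k$. So we need only check $\tau=j/k$. With $h=\theta/k$, the required inequality is
$$h\sum_{i=j+1}^kp(ih)\ \le\ \int_{j/k}^1p\qquad(0\le j<k).\tag{4}$$

(a) Here $h=1/(k+1)$. Each term $hp(ih)$ is at most $\int_{ih}^{(i+1)h}p$. Since $(j+1)h\ge j/k$, summing gives (4).

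(b) Here $p$ is concave and $1-\theta=h/2$. Write $\tau=j/k$, so that $jh=\theta\tau$. The trapezoid rule underestimates the integral of a concave function, and $\frac h2p(\theta)\le\int_\theta^1p$. Hence
$$h\sum_{i=j+1}^kp(ih)\le\int_{\theta\tau}^\theta p+\frac h2\big(p(\theta)-p(\theta\tau)\big)\le\int_{\theta\tau}^1p-\frac h2\,p(\theta\tau).$$
Concavity and $p(0)\ge0$ give $p(\tau)\le p(\theta\tau)/\theta$. Since $\tau\le1-1/k\le\theta$,
$$\int_{\theta\tau}^\tau p\le\frac{h\tau}2\,p(\tau)\le\frac h2\,p(\theta\tau).$$
The two displays together give (4).

(c) Here $h^2=1/(k(k+1))$, and $p$ is a nonnegative combination of the functions $1$ and $v$. For $p=1$, inequality (4) says that $\theta\le1$. For $p(v)=v$ it says that
$$\frac12\Big(1-\frac{j(j+1)}{k(k+1)}\Big)\le\frac12\Big(1-\frac{j^2}{k^2}\Big),$$
which holds because $(j+1)/(k+1)\ge j/k$.

(d) Apply the same reduction with $\theta=1$. Concavity gives $p(1)-p(\tau)\le(1-\tau)p(1)\le2\int_\tau^1p$. So for $\tau=j/k$ the trapezoid rule yields
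$$\frac1k\sum_{i=j+1}^kp(i/k)\le\int_\tau^1p+\frac{p(1)-p(\tau)}{2k}\le\Big(1+\frac1k\Big)\int_\tau^1p.$$
This proves the cost bound.

Now choose $d'$ with $A(d')=\frac k{k+1}A(d)$. By Lemma 5, $E^*(d')\le\frac k{k+1}E^*(d)$, and so $R_k(d')\le E^*(d)$. Letting $d$ decrease to $d_o$ proves the area bound. $\square$

Algorithm 1 finds the rings by binary search. For a disc and $k=1$ it is the ring algorithm of [7] in the limit of zero width. We assume that $d_n$ is known and that $G_d(x)$ can be evaluated in constant time. This requires only $B$, $C$ and the root $e(d)$.

---

**Algorithm 1** Evenly spaced rings$(F,b,c,E,k,\epsilon)$

1. $(d_1,d_2)\leftarrow(0,d_n)$; $\ \mathcal R\leftarrow\emptyset$
2. **while** $d_2-d_1>\epsilon$ **do**
3. $\quad d\leftarrow(d_1+d_2)/2$
4. $\quad$ compute $t_i$, $w_i$ and $S_{t_i}$ for $0\le i<k$
5. $\quad$ **if** $R_k(d)<E$ **then** $d_2\leftarrow d$, $\mathcal R\leftarrow\{(S_{t_i},w_i)\}_{i<k}$ **else** $d_1\leftarrow d$
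6. **return** $(d_2,\mathcal R)$

---

THEOREM 3. *Let $0<\epsilon\le\rho/2$. For every forest and detour charge, the rings returned by Algorithm 1, made into sufficiently thin strips, cost at most $E$ and hold the extractors to $d^{(k)}+\epsilon$. The running time is $O(k\log(\rho/\epsilon))$ for a disc and $O(kn^4\log^3n\,\log(\rho/\epsilon))$ for a polygon. Under the hypotheses of Theorem 1, taking $k=\lceil\rho/\epsilon\rceil$ gives a trespass distance within $2\epsilon$ of the optimum over all allocations.*

PROOF. By Lemma 4, $R_k(d)<E$ for every $d>d^{(k)}$. So $d_1\le d^{(k)}$ throughout, and at the end $d_2\le d^{(k)}+\epsilon$. Since $R_k(d_2)<E$, Lemma 3 gives an allocation within budget. (If $\mathcal R$ is empty, take $\phi=0$.)

Each of the $O(\log(\rho/\epsilon))$ iterations computes $k$ enclosures, so Lemma 2 gives the running time. Finally, Theorem 2(a) gives $d^{(k)}\le d_o+\rho/(k+1)$. $\square$

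### 3.1 Algorithmic extensions

**Unvisited area in a disc.** Suppose that each villager walks only along his own radius, and stops at his smallest optimal depth $d(\alpha)$. The leader might try to enlarge the area that is actually unvisited by favoring some sectors over others. This never helps.

We have $d(\alpha)>0$ because $\phi$ is bounded, and $d(\alpha)\le d_n$ because the expected confiscation loss is nondecreasing in depth. Inequality (2) applies to each radius with its own $d(\alpha)$. So the cost is at least the average of $E^*(d(\alpha))$, while the gain in unvisited area is the average of $A(d(\alpha))$. By Lemma 5 and Jensen's inequality, a band achieves the same gain at no greater cost. The band is therefore optimal for this objective too, and the area ratio of Theorem 2(d) applies to it.

**Exponential detection.** Cartee and Vladimirsky [4] use the capture probability $1-\exp(-\int_\gamma\phi\,ds)$. Theorems 1–3 hold under this law with $G_d$ replaced by $\hat G_d=-\ln(1-G_d)$. Three steps need checking.

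- In Lemma 1, the derivative on $[d,e]$ becomes $(b-c/(1-g_d))/B$, which is again nonnegative and nonincreasing.
- Inequality (3) is preserved because $-\ln(1-\theta y)\le-\theta\ln(1-y)$.
- In Lemma 5, the denominator $B(y)$ becomes $C(y)+U(s)$, which is nondecreasing in both $y$ and $s$.

## 4. WORST-CASE EXAMPLES

THEOREM 4. *For every $k\ge1$, the constants in Theorem 2(b), (c) and (d) cannot be improved by any choice of depths and weights for $k$ rings. The constant in Theorem 2(a) cannot be improved for evenly spaced rings.*

PROOF. In all the examples $b=1$, $c=0$, detours are free, and $\rho=d_n=1$. Then $G_d(x)=1-d/x\ge x-d$ on $[d,1]$, and $G_d'\le1/d$. Hence
$$E^*(d)\le\frac1d\int_d^1H.\tag{5}$$

Suppose that $k$ rings in a convex forest hold the extractors to $1-r$. As in (1), the rings at depths less than $x$ have total weight at least $x-(1-r)$, for every $x\in(1-r,1]$. Moving all shallower rings to depth $1-r$ preserves these inequalities and does not raise the cost. The depths are then $1-r=t_0\le\dots\le t_{k-1}\le t_k:=1$. By summation by parts, the cost is at least
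$$\sum_{i<k}H(t_i)(t_{i+1}-t_i).\tag{6}$$

We also use the following fact. A function with at most $k$ steps that dominates $y\mapsto y$ on $[0,a]$ has integral at least $\frac{a^2}2(1+\frac1k)$. Indeed, steps of widths $\Delta_i$ add at least $\sum\Delta_i^2/2\ge a^2/(2k)$ to the integral.

*The disc.* Take $E=E^*(1-r_o)$, so that the optimal reduction is $r_o$. By (5), $E\le\pi r_o^2/(1-r_o)$. By (6), $k$ rings achieving reduction $r$ cost at least $\pi r^2(1+1/k)$. Within budget,
$$\frac{r^2}{r_o^2}\le\frac k{k+1}\cdot\frac1{1-r_o}.$$
Letting $r_o\to0$ shows that (c) and the area bound in (d) are tight. Comparing the two cost estimates at $r=r_o$ does the same for the cost bound.

*A square with a corridor.* For small $\beta>0$ and large $L$, let
$$F=\big([-2,0]\times[-1,1]\big)\cup\big([0,L]\times[-(1-\beta),1-\beta]\big).$$
For $t<1-\beta$, the set $F_t$ contains a segment of length $L-1$ and $F$ is an enclosure, so $H(t)=2L+O(1)$. For $t\ge1-\beta$ the square is an enclosure, so $H(t)\le8$.

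Let $d=1-\beta(1+1/k)$ and $E=E^*(d)$. By (5), $E\le2L\beta/(kd)+O(1)$. If evenly spaced rings achieve reduction $r>\beta$, the first ring alone costs at least $(2L-O(1))\,r/k$. Thus $r\le\beta/d+O(1/L)$. Letting $L\to\infty$ and then $\beta\to0$ bounds the ratio $r/(1-d)$ by $k/(k+1)$.

*A tapered forest.* Now take the convex hull of the previous forest. Its half-height falls linearly from $1$ to $1-\beta$ along $[0,L]$. The horizontal extent of $F_t$ is therefore $L\min\{1,(1-t)/\beta\}+O(1)$, and so
$$H(t)=2L\min\{1,(1-t)/\beta\}+O(1),$$
uniformly in $t<1$.

Let $d=1-\beta(1+\frac1{2k})$ and $E=E^*(d)$. By (5), $E\le L\beta(1+1/k)/d+O(1)$. By (6) and the fact about step functions, any $k$ rings achieving reduction $r\ge\beta$ cost at least
$$2L(r-\beta)+L\beta(1+1/k)-O(1).$$
So $r\le\beta+O(\beta^2)+O(1/L)$. The same limits bound the ratio $r/(1-d)$ by $2k/(2k+1)$. $\square$

The disc example belongs to the family proposed in [7] to show that 1/2 is tight. By Theorems 2 and 4, the ratio of the best single ring on this example tends to $1/\sqrt2$.

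## 5. CONCLUSION

For convex forests, and for arbitrary polygons with free detours, the cost of deterrence has two ingredients. The benefit and cost functions determine the capture probability required at each depth. The shape of the forest determines the length of the shortest enclosure that supplies it. This gives a near-optimal algorithm and exact worst-case ratios for ring patrols.

Three questions remain open. In a nonconvex forest with costly detours our patrols still deter, but cheaper ones may exist. For $k\ge2$ freely spaced rings in general polygons, our results place the ratio between $k/(k+1)$ and $2k/(2k+1)$. Finally, in noncircular forests we have maximized the eroded core, and maximizing the total unvisited area is a different problem.
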